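# TE-QKD Reconciliation with One Public Bit per Photon: Beating Linear Codes at High SNR with Cube Tilings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the reconciliation error can decay in time-entanglement quantum key distribution (TE-QKD) when Alice discloses one bit per photon, the least that permits infinite diversity. The model has Gaussian detector jitter, frames of $N\ge4$ bins, a syndrome computed from the bin numbers of $L$ photons, and optimal soft-decision decoding. The answer is governed by Keller's conjecture on cube tilings. For fixed $L$ and $N$, as the signal-to-noise ratio (SNR) $\gamma$ grows, the least word error probability is $\Theta(\gamma^{-(3+s^*)/2}e^{-\gamma/16})$ for an integer $s^*$. We prove that $s^*=0$ for $L\le7$, that $s^*=1$ for $L=8$, and that $\lfloor L/8\rfloor\le s^*\le\lfloor(L-1)/2\rfloor$ in general. In contrast, a linear code in characteristic 2 that attains infinite diversity with one bit per photon is never more reliable than a single photon with a parity bit, whatever its length and bin labeling. Nonlinear syndromes therefore improve the order of decay exactly when there are eight or more photons. If $L$ may grow polynomially with the SNR, they reach $e^{-E\gamma}$ for any prescribed $E$. A geometric by-product is a tiling of $\mathbb R^n$ by unit cubes in which no two cubes share more than a fraction $2^{-\lfloor n/8\rfloor}$ of a facet, which is optimal up to the constant in the exponent.

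## I. Introduction

In TE-QKD, Alice and Bob obtain their raw keys from the time bins in which entangled photons are detected. Detector jitter makes the two keys differ, so Alice publishes a syndrome from which Bob recovers her bins. The published bits must later be removed by privacy amplification. The channel, its information rates, and several reconciliation codes are studied by Boutros and Soljanin [2].

Without coding, the error probability decays only as $\gamma^{-1/2}$. Al-Qahtani, Li, and Boutros [1] discovered that a short linear code can make this decay exponential, a property called *infinite diversity*. They give conditions for it under hard and soft decoding, together with bounds on the coding rate. Their soft-decision analysis yields an upper bound on the pairwise error probability and leaves its exact order open.

Infinite diversity needs at least one public bit per photon, and the parities of the bin numbers achieve it. In this work, we ask: **can the same number of bits be used better than by sending parities?** We show that linear codes cannot improve the order of decay. Nonlinear syndromes can, but only from eight photons on.

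The threshold comes from geometry. Keller [5] conjectured that every tiling of $\mathbb R^n$ by translates of a cube contains two cubes with a common facet. This holds for lattice tilings (Hajós [7]), for $n\le6$ (Perron [6]), and for $n=7$ (Debroni et al. [12] in the case needed here, and Brakensiek et al. [13] in general). It fails for $n\ge10$ (Lagarias and Shor [9]) and already for $n=8$ (Mackey [11]). Lagarias and Shor [10] also measured the failure by the dimension of the largest complete common face. Reconciliation leads to a different measure, namely the largest *area* that two cubes share.

The description of a syndrome as a graph coloring goes back to Witsenhausen [3]. Dunkelman et al. [4] study colorings of space for error-resilient rounding when the cells can be designed freely. Here the cells are fixed by the time bins. To our knowledge, the connection between reconciliation and Keller's conjecture has not been observed before.

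**Our Main Contributions.** All reconciliation results concern the model of Section II.

- We find the exact order of every pairwise error probability, for an arbitrary syndrome map and with the frame borders included. See Proposition 1.
- We prove that a linear code in characteristic 2 with one public bit per photon and infinite diversity has, at every SNR, at least the error probability of one photon with a parity bit. See Theorem 1.
- The main result is the optimal law $\Theta(\gamma^{-(3+s^*)/2}e^{-\gamma/16})$ for $L$ photons and $L$ public bits. The integer $s^*$ is positive if and only if $L\ge8$, and it grows linearly in $L$. See Theorem 2, and Corollary 2 for the geometric version.
- When $L$ grows with $\gamma$, nonlinear syndromes also improve the exponent. It doubles with $O(\gamma)$ photons, and it becomes arbitrarily large with polynomially many. See Theorem 3.

**Paper Organization.** Section II gives the model. Section III reviews cube tilings and turns them into syndromes. Section IV evaluates the probability of confusing two words. Section V proves the three theorems, Section VI gives examples, and Section VII concludes. The Gaussian integrals are in the Appendix.

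## II. Channel Model and Notations

We use the model of [1], [2]. A frame has $N\ge4$ bins, indexed by the set of integers $\mathbb Z_N=\{0,\dots,N-1\}$. For each photon pair, Alice and Bob measure
$$X=U+Z_1,\qquad Y=U+Z_2,$$
where $U$ is uniform on $[0,N[$, the jitters $Z_1,Z_2$ are $\mathcal N(0,\sigma^2)$, and the three variables are independent. We condition on $X,Y\in[0,N[$. The SNR is $\gamma=1/\sigma^2$, and different photon pairs are independent.

Alice's *word* $x\in\mathbb Z_N^L$ lists her bin numbers $\lfloor X\rfloor$ for $L$ photons. She publishes $h(x)$, where $h:\mathbb Z_N^L\to\{0,1\}^r$ is any map. Bob applies maximum a posteriori (MAP) decoding to $h(x)$ and his measurements $y\in[0,N[^L$. We write $P_e(h,\gamma)$ for the word error probability, averaged over Alice's word. The diversity order is $-\lim_{\gamma\to\infty}\log P_e/\log\gamma$.

The map $h$ is called *linear* if
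$$h(x)=h_1(x_1)+\dots+h_L(x_L)\quad\text{in }\mathbb F_2^r$$
for some maps $h_\ell:\mathbb Z_N\to\mathbb F_2^r$. This covers the syndrome of every linear code over a field of characteristic 2, with any binary labeling of the bins and any permutation of the coded bits.

**Definition 1.** Two distinct words $x,x'$ *compete* if $h(x)=h(x')$. For $z=x'-x$, coordinate $\ell$ is a *shift* if $|z_\ell|=1$. It is a *gap* of width $\delta_\ell=|z_\ell|-1$ if $|z_\ell|\ge2$. We write $s(z)$ for the number of shifts, $g(z)$ for the number of gaps, and $\Delta(z)=\sum\delta_\ell^2$, the sum being over the gaps.

Thus $\Delta(z)$ is the squared Euclidean distance between the cells $x+[0,1]^L$ and $x'+[0,1]^L$. A *block* is a set $\prod_\ell\{v_\ell-1,v_\ell\}$ with $v\in\{1,\dots,N-1\}^L$. It consists of the $2^L$ words whose cells meet at $v$. Two words lie in a common block exactly when their difference has no gap.

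Let $f_i(y)$ be the joint density of $\lfloor X\rfloor=i$ and $Y=y$, and let $\pi_i=\int f_i$. For words, put $f_x(y)=\prod_\ell f_{x_\ell}(y_\ell)$ and
$$I(x,x')=\int\min\{f_x(y),f_{x'}(y)\}\,dy.$$
A syndrome value contributes $\int(\sum_xf_x-\max_xf_x)\,dy$ to the MAP error, where $x$ ranges over the words with that syndrome. Hence
$$\max I(x,x')\ \le\ P_e(h,\gamma)\ \le\ \sum I(x,x'),\tag{1}$$
where the maximum and the sum are over competing pairs. We write $F\asymp G$ for $F=\Theta(G)$.

## III. From Cube Tilings to Syndromes

### A. Quick Review of Keller's Conjecture

We use the finite formulation of Corrádi and Szabó [8]. A set $K\subset(\mathbb Z/4)^n$ is a *tiling code* if the cubes $k+\{0,1\}^n$, $k\in K$, partition $(\mathbb Z/4)^n$. Equivalently, $|K|=2^n$ and any two members differ by 2 in some coordinate. Two members are *twins* if they differ in only one coordinate. We rely on two published facts.

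- **(K1)** For $n\le7$, every tiling code contains twins. See [6] for $n\le6$, and the computer-assisted proofs [12], [13] for $n=7$.
- **(K2)** There is a tiling code $\mathcal K\subset(\mathbb Z/4)^8$ without twins [11].

Fix such a code $\mathcal K$, and write its 256 members as $k=b+2a$ with $a,b\in\{0,1\}^8$. The absence of twins gives
$$b+2a,\ b+2a'\in\mathcal K\quad\Longrightarrow\quad d_H(a,a')\ne1,\tag{2}$$
where $d_H$ is the Hamming distance.

### B. The Syndrome of a Tiling

A *tiling* of $\mathbb Z^L$ is a set $T$ such that the cubes $t+\{0,1\}^L$, $t\in T$, partition $\mathbb Z^L$. We call the vectors $t$ *tiles*. Let $t(x)$ be the tile whose cube contains $x$, and define
$$h_T(x)=x-t(x)\in\{0,1\}^L.$$
Alice thus announces her position inside her cube, using $L$ bits. If $x$ and $x'$ compete, then $x'-x=t(x')-t(x)$. This difference has a gap, since distinct cubes are disjoint.

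Our tilings are built by the block substitution of Lagarias and Shor [9], in the following form.

**Lemma 1.** *For $1\le j\le8$, let $A_j^0$ and $A_j^1$ be tilings of $\mathbb Z^{n_j}$ whose tiles are colored 0 or 1. For each $b+2a\in\mathcal K$, take all vectors $(t_1,\dots,t_8)$ in which $t_j\in A_j^{b_j}$ has color $a_j$. Together, these vectors form a tiling of $\mathbb Z^{n_1+\dots+n_8}$.*

*Proof.* Fix a point $(x_1,\dots,x_8)$, and let $c_j(b)$ be the color of the tile of $A_j^b$ covering $x_j$. A member $k\in\mathcal K$ supplies a cube covering the point if and only if
$$k_j\in\{2c_j(0),\ 1+2c_j(1)\}\quad\text{for all }j,$$
and it then supplies exactly one. Each displayed set has one even and one odd residue modulo 4, so it equals $\{v_j-1,v_j\}$ for some $v_j$. The condition says that $v\in k+\{0,1\}^8$, which holds for exactly one $k$. ∎

## IV. Probability of Confusing Two Words

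We start with one photon. Let $B_{ij}=\int_0^N\sqrt{f_if_j}\,dy$. The following lemma is proved in the Appendix.

**Lemma 2.** *Let $\sigma\le1$. The following estimates hold with constants depending only on $N$.*

*a) If $y\in[0,N[$ is at distance $d$ from $[i,i+1]$, then $f_i(y)\asymp\frac{\sigma}{\sigma+d}\,e^{-d^2\gamma/4}$.*

*b) $B_{ii}=\pi_i\asymp1$, and $B_{ij}=O(\sigma)$ if $|i-j|=1$.*

*c) If $\delta=|i-j|-1\ge1$, then $B_{ij}=O(\sigma^2e^{-\delta^2\gamma/16})$. Moreover, for all $A,A'>0$,*
$$\int_0^N\min\{Af_i,A'f_j\}\,dy=O\!\left(\sqrt{AA'}\,\sigma^3e^{-\delta^2\gamma/16}\right).\tag{3}$$

**Proposition 1.** *Fix $L$, $N$, and distinct words $x,x'$. Let $s,g,\Delta$ be the parameters of $x'-x$. As $\gamma\to\infty$,*
$$I(x,x')\asymp\begin{cases}\gamma^{-s/2},&g=0,\\[2pt] \gamma^{-(s+2g+1)/2}\,e^{-\Delta\gamma/16},&g\ge1.\end{cases}$$

*Proof.* We first prove the upper bounds. If $g=0$, use $\min\{f_x,f_{x'}\}\le\sqrt{f_xf_{x'}}$ and Lemma 2b). If $g\ge1$, integrate over one gap coordinate by (3), taking $A,A'$ to be the products of the other factors of $f_x,f_{x'}$. The remaining integral is a product of terms $B_{ij}$. The result is $O(\sigma^3\sigma^{2(g-1)}\sigma^se^{-\Delta\gamma/16})$.

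For the lower bounds, we restrict the domain of integration. Where $x_\ell=x'_\ell$, keep $y_\ell$ in the common bin. At a shift, keep $y_\ell$ within $\sigma$ of the common border. By Lemma 2a), all these factors of $f_x$ and $f_{x'}$ are $\Theta(1)$, on a region of volume $\Theta(\sigma^s)$. This settles $g=0$.

Otherwise, number the gaps $1,\dots,g$. Let $u_k$ be the displacement of the measurement from the midpoint of gap $k$, counted positively toward the bin of $x'$. Impose
$$|u_k|\le\sigma\quad(2\le k\le g),\qquad\Big|\sum_{k=1}^g\delta_ku_k\Big|\le\sigma^2.$$
This region has volume $\Theta(\sigma^{g+1})$, and all $u_k$ are $O(\sigma)$ on it. The distances to the two bins are $\delta_k/2\pm u_k$, and
$$\sum_k(\delta_k/2\pm u_k)^2=\Delta/4+O(\sigma^2).$$
By Lemma 2a), both $f_x$ and $f_{x'}$ are $\Theta(\sigma^ge^{-\Delta\gamma/16})$. Multiplying by the total volume $\Theta(\sigma^{s+g+1})$ completes the proof. ∎

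**Corollary 1.** *A map $h$ has infinite diversity if and only if it is injective on every block. In particular, infinite diversity requires $r\ge L$.*

*Proof.* By (1) and Proposition 1, the diversity is infinite exactly when every competing pair has a gap. A block contains $2^L$ words. ∎

*Remark.* The criterion in [1, Theorem 2], called MFD deficiency, tests the neighbors of the all-zero label only. For the average error probability, every block must be tested, because the bit flipped by a one-bin jump depends on the bin. For example, take the Gray labeling $000,100,110,010,\dots$ of [1, Table I]. The code $\{000\,000,\ 010\,010\}$ is MFD deficient, yet the words $(1,1)$ and $(2,2)$ compete, so its diversity is 1. We use only Corollary 1 below.

## V. From Linear to Nonlinear Reconciliation

### A. The Shift Order of a Syndrome

**Definition 2.** A map $h$ is *tight* if $r=L$ and its diversity is infinite. Equivalently, every block contains each of the $2^L$ syndromes exactly once.

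Every $h_T$ is tight. The tiling $T=2\mathbb Z^L$ gives the parity map $x\mapsto x\bmod2$, which under Gray labeling amounts to one parity check per label.

As a first example, take $L=2$. The parity map has competing differences $(2,0)$ and $(0,2)$, each contributing a term of order $\gamma^{-3/2}e^{-\gamma/16}$. The brick-wall tiling $\{(2i,i+2j):i,j\in\mathbb Z\}$ replaces $(2,0)$ by $(2,\pm1)$. Such an error is rarer by a factor $\gamma^{-1/2}$, because the second photon must also be near a bin border. However, the difference $(0,2)$ survives. An improvement in order requires shifts for all the nearest competitors at once.

**Definition 3.** A competing pair is *critical* if $\Delta=1$, that is, one entry of the difference is $\pm2$ and all others are in $\{0,\pm1\}$. The *shift order* $s(h)$ of a tight map is the least number of shifts in a critical pair.

**Lemma 3.** *Every tight map has a critical pair, and $s(h)\le\lfloor(L-1)/2\rfloor$. For fixed $h$,*
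$$P_e(h,\gamma)\asymp\gamma^{-(3+s(h))/2}\,e^{-\gamma/16}.\tag{4}$$

*Proof.* For each $i$, the block $\{0,1\}^{i-1}\times\{1,2\}\times\{0,1\}^{L-i}$ contains a word $x^{(i)}$ with syndrome $h(0)$. This word shares no block with $0$, so $x^{(i)}_i=2$. Hence $(0,x^{(i)})$ is critical.

For $i\ne j$, the words $x^{(i)}$ and $x^{(j)}$ compete. Their difference has a gap, which can only be at coordinate $i$ or $j$. Therefore $x^{(j)}_i=0$ or $x^{(i)}_j=0$. The $L$ words thus contain at most $\binom L2$ entries equal to 1, and one of them contains at most $(L-1)/2$.

Finally, every competing pair has $\Delta\ge1$. So (4) follows from (1) and Proposition 1. ∎

### B. Linear Codes

Let $P_1(\gamma)$ be the error probability of the parity map for a single photon. By (4), $P_1(\gamma)\asymp\gamma^{-3/2}e^{-\gamma/16}$. The next theorem plays the role that Hajós's theorem has for lattices. Its proof uses the standard shortest-cycle argument for binary matrices with nonzero principal minors.

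**Theorem 1.** *Let $h$ be linear and tight. Then there is a photon $\ell$ for which $h_\ell(x_\ell)$ depends only on the parity of $x_\ell$. Consequently $s(h)=0$, and*
$$P_e(h,\gamma)\ge P_1(\gamma)\quad\text{for every }\gamma>0.$$

*Proof.* Let $V_\ell=\{h_\ell(j-1)+h_\ell(j):1\le j<N\}$. Injectivity on all blocks means that every choice of one vector from each $V_\ell$ is a basis of $\mathbb F_2^L$.

Suppose that every $V_\ell$ contains two vectors $p_\ell$ and $p_\ell+q_\ell$, with $q_\ell\ne0$. Draw an arc $\ell\to j$ if $p_j$ occurs in the expansion of $q_\ell$ in the basis $p_1,\dots,p_L$. Loops are allowed. Every vertex has an outgoing arc, so there is a directed cycle. Let $J$ be the vertex set of a shortest one. The only arcs within $J$ are those of the cycle.

It follows that $\sum_{\ell\in J}(p_\ell+q_\ell)$ has coefficient zero on each $p_j$ with $j\in J$. Thus the choice of $p_\ell+q_\ell$ for $\ell\in J$ and $p_\ell$ for $\ell\notin J$ is linearly dependent, a contradiction.

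So some $V_\ell$ has one element, and $h_\ell$ depends only on parity. Two words that differ by 2 at $\ell$ and agree elsewhere then compete, which gives $s(h)=0$.

Now reveal to Bob all of Alice's bins except $x_\ell$. This cannot increase his error probability. The syndrome then tells him only the parity of $x_\ell$, and the other photons are independent of photon $\ell$. He errs with probability at least $P_1(\gamma)$. ∎

### C. A Fixed Number of Photons

We first show that a tight map contains a tiling code, even if it has no periodicity.

**Lemma 4.** *Every tight map satisfies $s(h)\le\max\{0,L-7\}$.*

*Proof.* Let $n=\min\{L,7\}$. Consider the words with one fixed syndrome in $\{0,1,2,3\}^n\times\{0,1\}^{L-n}$, and let $K$ be their projection on the first $n$ coordinates. The projection is injective, since two words with the same projection share a block.

For $v\in(\mathbb Z/4)^n$, let $F(v)$ count the $k\in K$ with $v\in k+\{0,1\}^n$ modulo 4. For $v\in\{1,2,3\}^n$, this counts the words with our syndrome in the block $\prod_{\ell\le n}\{v_\ell-1,v_\ell\}\times\{0,1\}^{L-n}$. Hence $F(v)=1$ for these $v$.

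Two consecutive residues modulo 4 include exactly one of $0,2$ and exactly one of $1,3$. So, in each variable separately,
$$F(\dots,0,\dots)+F(\dots,2,\dots)=F(\dots,1,\dots)+F(\dots,3,\dots).$$
Induction on the number of zero coordinates of $v$ gives $F\equiv1$. Thus $K$ is a tiling code.

By (K1), $K$ contains twins. The two corresponding words differ by $\pm2$ in one of the first $n$ coordinates and agree in the other $n-1$. They differ by at most 1 in each of the last $L-n$. They form a critical pair with at most $L-n$ shifts. ∎

We now turn to constructions.

**Definition 4.** A tiling is *$(D,S)$-separated* if every nonzero difference $z$ of two tiles with $\max_\ell|z_\ell|<N$ either has $\Delta(z)\ge D$ or has at least $S$ odd entries.

**Lemma 5.** *For every $L\ge8$, there is a $(2,\lfloor L/8\rfloor)$-separated tiling of $\mathbb Z^L$.*

*Proof.* Write $L=n_1+\dots+n_8$ with all $n_j\ge\lfloor L/8\rfloor$. Apply Lemma 1 with
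$$A_j^b=2\mathbb Z^{n_j}+(b,\dots,b),$$
giving a tile $t$ the color $\sum_\ell\lfloor t_\ell/2\rfloor\bmod2$.

Consider distinct tiles arising from $b+2a$ and $b'+2a'$, with difference $z$. If $b_j\ne b'_j$ for some $j$, all $n_j$ entries of $z$ in part $j$ are odd. If $b=b'$, then $z$ is even and nonzero. In that case $\Delta(z)<2$ would force $z$ to have a single nonzero entry, equal to $\pm2$. Exactly one of the eight colors would then change, contrary to (2). ∎

**Theorem 2.** *Fix $N\ge4$ and $L\ge1$. Let $s^*$ be the largest shift order of a tight map. As $\gamma\to\infty$, the least error probability over all $L$-bit syndrome maps is*
$$\Theta\!\left(\gamma^{-(3+s^*)/2}\,e^{-\gamma/16}\right).$$
*Moreover, the following statements hold.*

*1) If $L\le7$, then $s^*=0$, and the parity map is optimal up to a constant factor.*

*2) If $L\ge8$, then*
$$\lfloor L/8\rfloor\ \le\ s^*\ \le\ \min\{L-7,\ \lfloor(L-1)/2\rfloor\}.$$
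*In particular, $s^*=1$ for $L=8$.*

*3) The best linear $L$-bit map has an error probability larger than the optimum by a factor $\Theta(\gamma^{s^*/2})$.*

*Proof.* There are finitely many $L$-bit maps. Those that are not tight have polynomially decaying error probability, and the tight ones obey (4). This gives the optimal order.

The upper bounds on $s^*$ are Lemmas 3 and 4. For the lower bound, take $h_T$ with $T$ from Lemma 5. A critical difference has $\Delta=1$, so it has at least $\lfloor L/8\rfloor$ odd entries, all of which are shifts. Statement 3) follows from Theorem 1 and the fact that the parity map is linear and tight. ∎

The same arguments measure how badly Keller's conjecture fails, with arbitrary real translations allowed. Here area means $(n-1)$-dimensional volume.

**Corollary 2.** *In every tiling of $\mathbb R^n$ by translates of the unit cube, each cube shares an area of at least $2^{-\lfloor(n-1)/2\rfloor}$ with some other cube. There is such a tiling in which no two cubes share an area greater than $2^{-\lfloor n/8\rfloor}$.*

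*Proof.* The second statement is trivial for $n\le7$. For $n\ge8$, take the cubes $t/2+[0,1]^n$, with $t$ in the tiling of Lemma 5. Two of them share a positive area exactly when the difference $z$ of their tiles has $\Delta(z)=1$. The area is then $2^{-s(z)}\le2^{-\lfloor n/8\rfloor}$.

For the first statement, we use Keller's lemma [5]: any two translation vectors of a unit cube tiling differ by a nonzero integer in some coordinate. Let the given cube be $[0,1[^n$, with center $c$. Let $t^{(i)}+[0,1[^n$ be the cube containing $c+e_i$, where $e_i$ is the $i$-th unit vector.

Then $t^{(i)}_j\in\,]-\tfrac12,\tfrac12]$ for $j\ne i$, and Keller's lemma forces $t^{(i)}_i=1$. Applied to $t^{(i)}$ and $t^{(j)}$, it forces $t^{(i)}_j=0$ or $t^{(j)}_i=0$. As in Lemma 3, some $t^{(i)}$ has at most $\lfloor(n-1)/2\rfloor$ nonzero entries besides the $i$-th. Each of them reduces the shared area by a factor of at most 2. ∎

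### D. A Growing Number of Photons

The constants in Theorem 2 depend on $L$. To let $L$ grow with the SNR, we need a bound that is uniform in $L$.

**Proposition 2.** *There is a constant $C=C(N)\ge1$ with the following property. Let $T\subset\mathbb Z^L$ be $(D,S)$-separated, for integers $S\ge D\ge1$. If $2C\sigma\le1$ and $\eta=2CLe^{-\gamma/16}\le\frac12$, then*
$$P_e(h_T,\gamma)\le2\eta^D+(2C\sigma)^{S-D}.\tag{5}$$

*Proof.* By Lemma 2, choose $C\ge1$ so that $B_{ij}/\pi_i\le C\sigma$ at a shift, and $B_{ij}/\pi_i\le Ce^{-\delta^2\gamma/16}$ at a gap of width $\delta$. We have $I(x,x')\le\prod_\ell B_{x_\ell x'_\ell}$ and $\sum_x\prod_\ell\pi_{x_\ell}=1$. Since $g\le\Delta$, inequality (1) gives
$$P_e\le\max_x\sum_{x'}(C\sigma)^{s(z)}\big(Ce^{-\gamma/16}\big)^{\Delta(z)},\qquad z=x'-x,\tag{6}$$
where $x'$ ranges over the competitors of $x$.

Fix $x$, and group its competitors by their *gap pattern*, meaning the positions of the gaps and the entries of $z$ there. At most $(2L)^\Delta$ patterns have a given value of $\Delta$. Indeed, a pattern is determined by a list of $\Delta$ signed positions in which gap $\ell$ appears $\delta_\ell^2$ times.

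Within a group, we have the Kraft inequality
$$\sum_{x'}2^{-s(z)}\le1.\tag{7}$$
To see this, assign independent uniform signs to the non-gap coordinates. They agree with all shifts of $z$ with probability $2^{-s(z)}$. Two members of the group compete with each other, so their difference has a gap. They must therefore have opposite shifts at some coordinate. The events are disjoint, which proves (7).

By (7), the sum of $(C\sigma)^{s(z)}$ over a group is at most $(2C\sigma)^{s_0}$, where $s_0$ is the least number of shifts in the group. This is always at most 1. If $\Delta<D$, each $z$ has at least $S$ odd entries and fewer than $D$ gaps, so $s_0\ge S-D$. Therefore (6) is at most
$$\sum_{\Delta\ge D}\eta^\Delta+(2C\sigma)^{S-D}\sum_{1\le\Delta<D}\eta^\Delta,$$
which gives (5). ∎

Lemma 5 uses one parity check as a color. Iterating the substitution with other checks gives larger values of $D$.

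**Lemma 6.** *Let $D$ be a power of 2, let $S$ be a positive integer, and put $\kappa=\lceil\log_2(4NS^2)\rceil$. If $D^4\kappa\le S$, there is a $(D,S)$-separated tiling in some dimension $L\le S^2\,2^{D^4\kappa}$.*

*Proof.* Let $\mu=\lceil\log_2N\rceil$. For $t\in\mathbb Z^n$, let $\operatorname{bin}(t)\in(\mathbb F_2^\mu)^n$ list the binary expansions of $\lfloor t_\ell/2\rfloor\bmod2^\mu$. The weight $|w|$ of $w\in(\mathbb F_2^\mu)^n$ is its number of nonzero symbols. If $t-t'$ is even and its entries are smaller than $N$ in absolute value, then $\operatorname{bin}(t)+\operatorname{bin}(t')$ has the same support as $t-t'$. Hence
$$\Delta(t-t')\ge|\operatorname{bin}(t)+\operatorname{bin}(t')|.\tag{8}$$

*The construction.* Let $m=S^2$ and $T_0=2\mathbb Z^m$. Split the $m$ coordinates into $S$ groups of size $S$, numbered $1,\dots,S$. In a space made of several copies of $\mathbb Z^m$, let $\mathbf 1_\nu$ be the indicator vector of all groups numbered $\nu$.

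For $1\le\nu\le S$, obtain $T_\nu\subset\mathbb Z^{8^\nu m}$ from Lemma 1 with
$$A_j^0=T_{\nu-1},\qquad A_j^1=T_{\nu-1}+\mathbf 1_\nu.$$
A tile $t$ gets the color $\chi_\nu(\operatorname{bin}(t))$, where $\chi_\nu$ is an $\mathbb F_2$-linear form to be chosen.

By induction, a tile of $T_\nu$ has constant parity on each group, and it is even on the groups numbered above $\nu$. So a difference of tiles that has an odd entry has at least $S$ of them. Also, adding $\mathbf 1_\nu$ to a tile $t\in T_{\nu-1}$ leaves $\operatorname{bin}(t)$ unchanged.

*The even differences.* Define $E_0=(\mathbb F_2^\mu)^m$ and
$$E_\nu=\big\{(w_1,\dots,w_8)\in E_{\nu-1}^8:\ \#\{j:\chi_\nu(w_j)=1\}\ne1\big\}.$$
If $t,t'\in T_\nu$ have an even difference, then $\operatorname{bin}(t)+\operatorname{bin}(t')\in E_\nu$. Indeed, the parities on the groups numbered $\nu$ show that both tiles use the same $b$. Subtracting $b_j\mathbf 1_\nu$ from their $j$-th parts gives two tiles of $T_{\nu-1}$ with an even difference, to which induction applies. The condition on $\chi_\nu$ is (2).

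By (8), it remains to choose the forms so that all nonzero members of some $E_\nu$ have weight at least $D$.

*The choice of the forms.* Let $W_\nu(\theta)=\sum_{0\ne w\in E_\nu}\theta^{|w|}$. For $p=0,\dots,\log_2D$, put $d=2^p$ and $\lambda=8^p\kappa$. We find a level $\nu=\nu_p$ at which
$$|w|\ge d\ \text{ for all nonzero }w\in E_\nu,\qquad W_\nu(2^{-\lambda})\le1.\tag{9}$$
For $p=0$, take $\nu_0=0$. Since $2^\mu\le2N$, we have $W_0(2^{-\kappa})\le(1+2N2^{-\kappa})^m-1\le e^{1/2}-1<1$.

Assume (9), and let $\rho=2d\lambda$. By (9), fewer than $2^\rho$ nonzero members of $E_\nu$ have weight below $2d$. A random $\rho$-tuple of linear forms vanishes on a given nonzero vector with probability $2^{-\rho}$. So there are forms $\psi_1,\dots,\psi_\rho$ that do not vanish simultaneously on any of these members.

For $1\le i\le\rho$, the argument of $\chi_{\nu+i}$ consists of $8^{i-1}$ pieces of length $8^\nu m$. Define $\chi_{\nu+i}$ as the sum of $\psi_i$ over these pieces.

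A member of $E_{\nu+\rho}$ consists of $8^\rho$ pieces from $E_\nu$. If at least two pieces are nonzero, its weight is at least $2d$. Suppose that it has only one nonzero piece $w$, and that $|w|<2d$. Choose $i$ with $\psi_i(w)=1$. In the subvector of level $\nu+i$ containing $w$, exactly one of the eight parts then has $\chi_{\nu+i}=1$. This is excluded, so the minimum weight is at least $2d$.

Next, (9) gives $W_\nu(2^{-8\lambda})\le2^{-7d\lambda}$. Since $8^\rho=2^{6d\lambda}$,
$$W_{\nu+\rho}(2^{-8\lambda})\le\big(1+2^{-7d\lambda}\big)^{2^{6d\lambda}}-1\le e^{1/2}-1<1.$$
Thus (9) holds for $p+1$, with $\nu_{p+1}=\nu_p+2\cdot16^p\kappa$.

The last level is $\nu=2\kappa(D^4-1)/15\le D^4\kappa/3\le S$. So $T_\nu$ is defined, and its dimension is $8^\nu S^2\le S^22^{D^4\kappa}$. ∎

**Theorem 3.** *Fix $N\ge4$. For all sufficiently large $\gamma$, there are tight maps, depending on $\gamma$, with each of the following sets of parameters.*

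*1) $L=8\lceil\gamma\rceil$ and $P_e=O(\gamma^2e^{-\gamma/8})$.*

*2) $L\le\gamma^A$ and $P_e\le e^{-E\gamma}$, for any prescribed $E>0$. Here $A$ and the threshold on $\gamma$ depend on $E$ and $N$.*

*3) $L\le e^{\gamma/32}$ and $P_e\le\exp\!\big(-c\,\gamma^{5/4}(\log\gamma)^{-1/4}\big)$, where $c=c(N)>0$.*

*Proof.* For 1), use Lemma 5 in (5), with $D=2$ and $S=\lceil\gamma\rceil$. Once $2C\sigma\le1/e$, the second term of (5) is at most $e^{2-\gamma}$.

For 2) and 3), use Lemma 6 with $S=\lceil\gamma^2\rceil$, so that $\kappa=\Theta(\log\gamma)$. In both cases $D\le\gamma$ for large $\gamma$, and the second term of (5) is at most $e^{-\gamma^2/2}$.

For 2), fix a power of two $D>16E$. Then $L$ is bounded by a power of $\gamma$, and $2\eta^D\le\gamma^{O(1)}e^{-D\gamma/16}$.

For 3), let $D$ be the largest power of two with $D^4\kappa\le\gamma/32$. Then $L\le S^22^{\gamma/32}$. For large $\gamma$, this gives $L\le e^{\gamma/32}$ and $\eta\le e^{-\gamma/32}$. The first term of (5) is at most $2e^{-D\gamma/32}$, and $D\asymp(\gamma/\log\gamma)^{1/4}$. ∎

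By Theorem 1, tight linear maps have $P_e=\Omega(\gamma^{-3/2}e^{-\gamma/16})$ however $L$ grows. Statement 1) therefore gives an asymptotic gain of 3 dB over all of them. Statement 2) makes the gain arbitrarily large, still with one public bit per photon.

## VI. Examples

### A. The Binary Repetition Code

Consider the $[3,1,3]_2$ code with $N=8$, $L=1$, and the labeling of [1, Table I]. Its cosets occupy the bins $\{0,5\}$, $\{1,4\}$, $\{2,7\}$, and $\{3,6\}$. The closest competitors have $s=0$, $g=1$, and $\Delta=4$. Proposition 1 gives $P_e\asymp\gamma^{-3/2}e^{-\gamma/4}$, the exact order for the soft-decision example that motivates [1]. This code spends two public bits per photon.

### B. One Public Bit per Photon

Table I evaluates Theorem 2 for any $N\ge4$. Each entry is the power $\alpha$ in $P_e\asymp\gamma^{-\alpha}e^{-\gamma/16}$.

**Table I.** Power of the SNR with $L$ photons and $L$ public bits.

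| $L$ | Best linear map | Best map |
|---|---|---|
| $1$ to $7$ | $3/2$ | $3/2$ |
| $8$ | $3/2$ | $2$ |
| $9$ | $3/2$ | $2$ or $5/2$ |
| $16$ | $3/2$ | between $5/2$ and $5$ |
| $64$ | $3/2$ | between $11/2$ and $17$ |

The maps of Lemma 5 are simple to implement. For each of the eight parts and each $b\in\{0,1\}$, Alice computes the color $\sum_\ell\lfloor(x_\ell-b)/2\rfloor\bmod2$. These sixteen bits select a member of $\mathcal K$, as in Lemma 1. She then publishes $(x_\ell-b_j)\bmod2$ for every photon $\ell$ in part $j$.

For each part and each pair $(a_j,b_j)$, Bob finds the most likely bins with the required parities and color, using a two-state trellis. He then compares the 256 products indexed by $\mathcal K$. Given the likelihoods, exact MAP decoding takes $O(NL)$ operations.

## VII. Conclusions

With one public bit per photon, soft TE-QKD reconciliation is a problem about cube tilings. For a fixed number of photons, the best exponent is $1/16$, and the polynomial factor in front of it is set by the largest contact between two cubes. Linear codes with infinite diversity always leave a full common facet, as does every tight map on at most seven photons. From eight photons on, nonlinear maps gain a power of the SNR that grows linearly with $L$. When $L$ grows with the SNR, they also gain in the exponent.

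Two questions remain open. We have located the asymptotic ratio $s^*/L$ only between $1/8$ and $1/2$. We also do not know whether tight maps can drive the error probability to zero at a fixed SNR as $L\to\infty$. Theorem 1 shows that linear ones cannot.

## Appendix: Proof of Lemma 2

a) Let $p$ be the probability that both measurements fall in the frame, and let $G$ be standard normal. Completing the square in $U$ shows that the joint density of $(X,Y)$ at $(\xi,y)\in[0,N[^2$ is
$$\frac1{Np}\cdot\frac{e^{-(\xi-y)^2\gamma/4}}{2\sigma\sqrt\pi}\cdot\mathbb P\!\left(\frac{\xi+y}2+\frac{\sigma}{\sqrt2}G\in[0,N[\right).$$
A Gaussian variable with mean in $[0,N]$ and standard deviation at most 1 falls in the frame with probability at least $1/3$. So the last factor lies in $[1/3,1]$, and $p\in[1/9,1]$. Hence
$$f_i(y)\asymp\sigma^{-1}\int_i^{i+1}e^{-(\xi-y)^2\gamma/4}\,d\xi.$$
For $y$ in the bin, this is $\Theta(1)$. Otherwise the right side equals
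$$\sigma^{-1}e^{-d^2\gamma/4}\int_0^1e^{-(2dw+w^2)\gamma/4}\,dw.$$
Put $w_0=\sigma^2/(\sigma+d)\le1$. The last integral is at least $e^{-3/4}w_0$, by restriction to $[0,w_0]$. It is at most $\min\{\sqrt\pi\,\sigma,\,2\sigma^2/d\}\le4w_0$. This proves a).

b) By a), $f_i\asymp1$ on its own bin, so $\pi_i\asymp1$. For adjacent bins, let $u$ be the displacement of $y$ from their common border. One of the two distances equals $|u|$. Thus $\sqrt{f_if_j}=O(e^{-u^2\gamma/8})$, whose integral is $O(\sigma)$.

c) Assume $i<j$, and let $u$ be the displacement of $y$ from the midpoint of the gap. If $|u|>\delta/4$, one of the two distances exceeds $3\delta/4$. Then
$$\sqrt{f_if_j}=O(e^{-9\delta^2\gamma/128})=O(\sigma^3e^{-\delta^2\gamma/16}).$$
Since $\min\{Af_i,A'f_j\}\le\sqrt{AA'f_if_j}$, this range satisfies both claimed bounds.

If $|u|\le\delta/4$, put $M(u)=\sigma e^{-\delta^2\gamma/16}e^{-u^2\gamma/4}$. By a),
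$$f_i\asymp M(u)e^{-\delta u\gamma/4},\qquad f_j\asymp M(u)e^{\delta u\gamma/4}.$$
Integrating $M$ gives the bound on $B_{ij}$. Finally, for a suitable real $u_0$,
$$\min\{Ae^{-\delta u\gamma/4},A'e^{\delta u\gamma/4}\}=\sqrt{AA'}\,e^{-\delta|u-u_0|\gamma/4}.$$
Its integral over $\mathbb R$ is $8\sqrt{AA'}\sigma^2/\delta$. Together with $M(u)\le\sigma e^{-\delta^2\gamma/16}$, this gives (3). ∎
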